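\documentclass[11pt, letterpaper]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{thmtools, thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage[bookmarks=false]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand\eps{\varepsilon}
\newcommand\E{\mathbb{E}}

\begin{document}

\title{The Cost of Distance in Online Scheduling Against an Adaptive Adversary, with an Application to Work Stealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized work stealing picks its victims uniformly, however far away they are. Many schedulers try to do better by moving tasks over shorter distances. We determine how much can be saved in the worst case, on every network, by deterministic online schedulers and by randomized ones that face an adaptive adversary. For $P$ processors, any target speedup $k=\Omega(P)$, and computations of span at most $h$, where $h$ is at least a large multiple of $\log P$, the optimal total distance travelled by tasks is $\Theta(Ph\rho_k)$. Here $\rho_k$ is an isoperimetric parameter of the network. The scheduler that attains the bound is centralized.

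As an application, uniform work stealing is optimal on every network against an adaptive adversary. If moving a task over distance $d$ costs $d$ steps of processor time, and links are uncongested, then the best possible running time for work $T_1$ is $T_1/P+\Theta(Dh)$, where $D$ is the diameter and $h\ge 30\log_2(PD)$. Adaptivity cannot be dropped from the bound on distance: on fixed computations, randomization can save a factor of $\Omega(P)$.
\end{abstract}

\section{Introduction}

The standard method for scheduling a multithreaded computation on $P$ processors is randomized work stealing, in which an idle processor takes a task from a uniformly random victim. Its guarantees are stated in terms of the \emph{work} $T_1$, the number of unit-time nodes in the computation, and the \emph{span} $T_\infty$, the number of nodes on a longest path.

\begin{theorem}[Blumofe and Leiserson \cite{BL99}, with the contention analysis of Kuszmaul and Qi \cite{KQ21}]
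With probability at least $1-\eps$, work stealing executes a fully strict computation in time $T_1/P+O(T_\infty+\log\eps^{-1})$, using $O(P(T_\infty+\log\eps^{-1}))$ steal attempts.
\label{thm:BL}
\end{theorem}

The \emph{number} of steals is well understood: Wu and Kung \cite{WK91} showed that a deterministic scheduler with nearly perfect load balance must sometimes move $\Omega(PT_\infty)$ nodes. On a real machine, however, some steals cost much more than others. This has led to schedulers that prefer victims in the same cluster, or that steal only from neighbors (see, e.g., \cite{QW10,MIY11,RCP26}). Can such a scheduler keep the speedup of work stealing while moving tasks over shorter distances?

Kuszmaul and Qi \cite{KQ21} point out that the original contention analysis treats the number of steal attempts made by each processor as fixed, when in fact an adaptive adversary influences it. If all processors are equally far apart, this affects only the proof. If they are not, then an adversary who decides \emph{who} steals also has a say in \emph{how far} the tasks travel. We determine the extent of this power.

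\paragraph{Scheduling with distances.}
A \emph{machine} is a set $V$ of $P\ge2$ processors with a symmetric, nonnegative distance $d$ that satisfies $d(u,u)=0$ and the triangle inequality. Distinct processors may be at distance zero. We write $D$ for the diameter.

A \emph{computation} is a dag with one source and out-degree at most two. A node becomes \emph{ready} when its last predecessor is executed, and it appears at the processor that executed this predecessor (ties are broken by a fixed order on the nodes). Its \emph{level} is one more than the level of that predecessor. The source has level $0$ and starts wherever the scheduler likes. All levels are less than $T_\infty$.

Before each step, the scheduler may move ready nodes between processors. Each processor then executes at most one ready node that it holds, and each node is executed exactly once. We write $T$ for the number of steps. The \emph{traffic} is the total distance over which ready nodes are moved; no other communication is counted.

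Schedulers are online. They may know the whole past, but they learn what a node enables only by executing it. An \emph{adaptive adversary} decides what each node enables after seeing the schedule up to and including the current step. Against a deterministic scheduler, such an adversary simply defines one fixed computation.

\paragraph{This paper: the optimal traffic on every machine.}
For an integer $2\le k\le P$, define
\begin{equation}
\rho_k=\min_{\nu}\ \max_{K\subseteq V,\ |K|<k}\ \E_{u\sim\nu}\big[d(u,V\setminus K)\big],
\label{eq:rho}
\end{equation}
where $\nu$ ranges over probability distributions on $V$. In words, one player spreads tasks over the machine, a second player fences off fewer than $k$ processors, and $\rho_k$ is the average distance that a task must travel to be outside the fence. We show that this one-round game determines the cost of achieving speedup $k$. Logarithms are to base two.

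\begin{restatable}{theorem}{LOWER}
For every machine, every $2\le k\le P$ and every integer $h\ge30\log k$, there is an adaptive adversary that generates a binary tree of span at most $h$ such that, in every execution, either
\begin{enumerate}
\item[(a)] the traffic is at least $kh\rho_k/96$, or
\item[(b)] $T\ge T_1/k+T_1/(2k^2)$ and $T_1\ge 2^{h/6}$.
\end{enumerate}
\label{thm:lower}
\end{restatable}

\begin{restatable}{theorem}{UPPER}
For every machine and every $2\le k\le P$, there is a centralized deterministic online scheduler that executes every computation in at most $T_1/k+T_\infty$ steps, with traffic $O\big((P/k)^3\,PT_\infty\rho_k\big)$.
\label{thm:upper}
\end{restatable}

For linear speedup, the two bounds match.

\begin{cor}
Let $k=\Omega(P)$, let $B\ge1$, and let $h\ge C\log(PB)$ for a sufficiently large absolute constant $C$. Among schedulers that always finish within $T_1/k+BT_\infty$ steps, the optimal worst-case traffic on computations of span at most $h$ is
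\[\Theta(Ph\rho_k).\]
This holds for deterministic schedulers on fixed computations, and for randomized schedulers against an adaptive adversary. The hidden constants do not depend on the distances.
\label{cor:main}
\end{cor}

The table gives some values of $\rho_k$, derived in Appendix \ref{sec:values}. Here $s=P-k+1$ and $1\le s\le P/2$, so the scheduler may waste $s-1$ processors.
\begin{center}
\begin{tabular}{ll}
\hline
Machine & $\rho_k$\\
\hline
Any machine, with $k=P$ & between $D/2$ and $D$\\
Two equal sockets (distance $0$ within, $1$ across) & $1/2$\\
$\sqrt P\times\sqrt P$ torus & $\Theta(\sqrt P)$\\
Hypercube & $\Theta\big(\sqrt{\log P\cdot\log(P/s)}\big)$\\
Constant-degree expander & $\Theta(\log(P/s))$\\
\hline
\end{tabular}
\end{center}
Thus, in the setting of Corollary \ref{cor:main}, a two-socket scheduler with speedup $P/2+1$ must send $\Omega(Ph)$ nodes between the sockets. Up to a constant factor, this is the number that uniform stealing moves in total. On a torus, too, locality saves only a constant factor. On a hypercube, giving up one percent of the processors saves a factor of $\Theta(\sqrt{\log P})$, and on an expander it saves a factor of $\Theta(\log P)$.

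\paragraph{An application: work stealing is optimal on every machine.}
In the \emph{timed model}, distances between distinct processors are positive integers, and moving a node over distance $d$ uses up at least $d$ steps of processor time. For example, the thief may stall while the node travels, or each processor on the route may spend a step forwarding it.

\begin{restatable}{theorem}{STEAL}
Consider any machine in the timed model.
\begin{enumerate}
\item[(a)] For every integer $h\ge30\log(PD)$, an adaptive adversary can force every scheduler to take time at least $T_1/P+Dh/192$ on a binary tree of span at most $h$.
\item[(b)] Suppose that steal requests queue at their victims, but that links are uncongested. Against any adaptive adversary limited to span $h$, uniform work stealing takes time $T_1/P+O(D(h+\log\eps^{-1}))$ with probability at least $1-\eps$.
\end{enumerate}
\label{thm:steal}
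\end{restatable}

So a rule that ignores the network has, up to a constant factor, the same worst-case overhead as the best centralized scheduler designed for that network. Part (a) also limits where the bound $T_1/P+O(T_\infty)$ can hold. In the timed model, against an adaptive adversary, it requires constant diameter, and hence a network of degree $P^{\Omega(1)}$.

\paragraph{Extensions.}
Section \ref{sec:ext} examines two of our assumptions. First, suppose that moves cost no processor time, but that only $b\le P/8$ nodes per step can cross some bisection. We show that an adaptive adversary can still force an overhead of $\Omega(Ph/b)$, for $h\ge30\log P$. Second, we give a machine on which a randomized scheduler, run on fixed computations, beats the traffic in Corollary \ref{cor:main} by a factor of $\Omega(P)$. We do not determine the optimal traffic for randomized schedulers on fixed computations.

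\subsection{Related Work}

The closest earlier work is that of Wu and Kung \cite{WK91}, who count moved nodes. This is the case in which all distances are equal. We borrow two ideas from them: growing a tree adversarially so that many ready nodes have to move, and scheduling from a pool that is refilled one level at a time. With general distances, many moves may be free. The lower bound must therefore work without charging for them, and the upper bound must decide where the pool is kept.

Several bounds are known for particular networks. Karp and Zhang \cite{KZ93} give a randomized tree search with optimal speedup on the complete network, and Ranade \cite{Ran91} gives one on the butterfly. Kaklamanis and Persiano \cite{KP94} prove upper and lower bounds on search time for the mesh. Leighton, Newman, Ranade and Schwabe \cite{LNRS92} show that a deterministic, load-balanced, online embedding of trees in the hypercube needs dilation $\Omega(\sqrt{\log P})$. Their adversary exploits the same geometry as the hypercube entry of our table. Their bound concerns the lengths of edges in an embedding without migration, whereas ours multiplies such a length by $PT_\infty$ and applies to every machine.

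Gast, Khatiri, Trystram and Wagner \cite{GKTW21} analyze work stealing with a uniform latency. Part (b) of Theorem \ref{thm:steal} is the bound that their work leads one to expect. It follows by combining the potential method of Arora, Blumofe and Plaxton \cite{ABP01} with the contention argument of \cite{KQ21}. The new content of that theorem is part (a). Suksompong, Leiserson and Schardl \cite{SLS16} study a different kind of locality, in which processors try to steal back their own work.

\section{The Lower Bound on Traffic}\label{sec:lower}

This section proves the following theorem.

\LOWER*

The adversary works in two stages. It first makes the scheduler accumulate $\Omega(kh)$ ready nodes. It then looks at where these nodes are and builds a fence around them.

The obvious plan for the first stage is to give every executed node two children. This fails, because the scheduler can follow a single path and use up the span while creating few ready nodes. Instead, the adversary allows one more level whenever many nodes are executed together, and takes levels back when the ready nodes become few.

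\begin{lemma}
Let $w>0$ be real and let $H\ge1$ be an integer. An adaptive adversary that builds a binary tree using only levels $0,\ldots,2H$ can force one of the following outcomes:
\begin{enumerate}
\item[(i)] at the end of some step, at least $wH$ nodes are ready; or
\item[(ii)] the computation ends with $T_1\ge2^H$ and $T>T_1/(2w)$.
\end{enumerate}
\label{lem:pile}
\end{lemma}

\begin{proof}
The adversary privately labels each ready node as \emph{live} or \emph{doomed}. Nodes are live when created, and a doomed node turns out to be a leaf when it is executed. Let $m$ be the number of live ready nodes. The adversary keeps a counter $j$, initially $0$, and maintains two invariants between steps:
\[m\ge wj,\qquad\text{and every live ready node has level at most }H+j.\]
Call a step \emph{wide} if it executes at least $w$ live nodes, and \emph{narrow} otherwise.

In a wide step, each executed live node gets two children, and $j$ increases by one. Since $m$ grows by at least $w$, both invariants are preserved.

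In a narrow step, an executed live node gets two children if its level is less than $H$, and is a leaf otherwise. The adversary then restores the invariants with the following loop: while $m<wj$, doom all live ready nodes of level $H+j$ and decrease $j$ by one. The loop stops at $j=0$ at the latest, so it dooms only nodes of level greater than $H$.

If $j$ reaches $H$, then we stop with outcome (i). Up to that point no level exceeds $2H$. Suppose instead that the computation ends first. Every node of level less than $H$ has two children, so $T_1\ge2^H$.

We now count leaves. Consider a run of the loop that changes $(m,j)$ to $(m',j')$ with $j'<j$. Since $m<wj$ and $m'\ge wj'$, it dooms
\[m-m'<w(j-j')\]
nodes. The counter increases only in wide steps, so the total number of doomed nodes is at most $w$ times the number of wide steps. Every other leaf is a live node executed in a narrow step, and each narrow step executes fewer than $w$ of these. The tree therefore has at most $wT$ leaves. Each of its nodes has zero or two children, so $T_1<2wT$.
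\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\rho=\rho_k$. We may assume that $\rho>0$, since otherwise (a) is trivial. Let $H=\lfloor(h-1)/5\rfloor$. As $h\ge30\log k\ge30$, we have $H\ge h/6$ and $2^H\ge k^5\ge6k$. The tree will use only levels $0,\ldots,5H$, so its span is at most $h$.

\medskip\noindent\textbf{The first stage.}
Apply Lemma \ref{lem:pile} with $w=k/4$. Outcome (ii) gives $T>2T_1/k$ and $T_1\ge2^{h/6}$, which implies (b). So suppose that outcome (i) occurs. Discard the labels, and call the ready nodes \emph{seeds}. None is an ancestor of another, and all have level at most $2H$, so their number $m$ satisfies
\[kH/4\le m\le4^H.\]

\noindent\textbf{The second stage.}
Apply \eqref{eq:rho} to the distribution of the seeds' current locations. This gives a set $K$ with $|K|<k$ such that the function $f(u)=d(u,V\setminus K)$ satisfies $\sum_zf_z\ge m\rho$, where $f_z$ is the value of $f$ at the current location of seed $z$. Call $z$ \emph{deep} if $f_z\ge\rho/2$. Then
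\begin{equation}
\sum_{z\text{ deep}}f_z\ge m\rho/2.
\label{eq:deep}
\end{equation}

The \emph{family} of a seed consists of the seed and its descendants. From now on, a node gets two children if it belongs to the family of a deep seed $z$, has level less than $5H$, and is executed at a processor $u$ with $f(u)>f_z/2$. Every other node is a leaf.

If the traffic is at least $m\rho/4$, then (a) holds, because $m\rho/4\ge kH\rho/16\ge kh\rho/96$. Assume that the traffic is less than $m\rho/4$. We show that the work is large, and that almost all of it is done in $K$.

Say that a deep seed $z$ \emph{escapes} if some node of its family is executed at a processor $u$ with $f(u)\le f_z/2$. In that case, by the triangle inequality, the nodes on the tree path from $z$ to this node travel a total distance of at least $f_z/2$. Families are disjoint, so by \eqref{eq:deep} some deep seed does not escape. Its family is a complete binary tree that extends to level $5H$. Hence
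\[T_1\ge8^H\ge2^{h/6}.\]

Next, count the nodes executed outside $K$. Fewer than $2\cdot4^H$ of them have level at most $2H$. A node of larger level is created in the second stage, at a processor $u$ with $f(u)>\rho/4$. To be executed outside $K$, that node must itself travel more than $\rho/4$, so there are fewer than $m\le4^H$ such nodes. In total, at most $3\cdot4^H\le T_1/(2k)$ nodes are executed outside $K$. Since $|K|\le k-1$,
\[T\ge\frac{T_1}{k-1}\left(1-\frac1{2k}\right)=\frac{T_1}{k}+\frac{T_1}{2k(k-1)},\]
which gives (b).
\end{proof}

\begin{remark}
The theorem holds for every outcome of the scheduler's random choices. It also holds if the scheduler knows $h$ and the adversary's strategy in advance.
\end{remark}

\section{A Matching Scheduler}\label{sec:upper}

We now show that the fence is the only obstacle to linear speedup with low traffic.

\UPPER*

Write $\rho=\rho_k$ and $q=P/k$. The scheduler keeps spare nodes in \emph{slots}. Each slot is located at a processor, several slots may share a processor, and distances to slots are distances to their locations.

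\subsection{Choosing the Slots}

We need two properties. A typical slot should be close to an idle processor, whichever processors are busy. It should also be cheap to rearrange nodes among the slots. For the second property we use Kantorovich--Rubinstein duality (see \cite{Vil03}) in the following finite form. If $Y$ and $Z$ are multisets of processors of equal size, then the least total length of a perfect matching between them is
\begin{equation}
\max_f\ \Big(\sum_{y\in Y}f(y)-\sum_{z\in Z}f(z)\Big),
\label{eq:KR}
\end{equation}
where $f$ ranges over the \emph{Lipschitz} functions, those with $|f(u)-f(v)|\le d(u,v)$ for all $u,v$.

\begin{lemma}
There is a set $X$ of $n$ slots, with $7k\le n\le29P$, and a number $\Lambda=O(q^2P\rho)$, such that:
\begin{enumerate}
\item[(i)] every $K\subseteq V$ with $|K|<k$ satisfies $\sum_{x\in X}d(x,V\setminus K)\le29P\rho$; and
\item[(ii)] for every Lipschitz $f$, there is a number $M_f$ with $\sum_{x\in X}|f(x)-M_f|\le\Lambda$.
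\end{enumerate}
\label{lem:slots}
\end{lemma}

\begin{proof}
Let $\nu$ attain the minimum in \eqref{eq:rho}, and place $\lfloor29P\nu(u)\rfloor$ slots at each processor $u$. The total number $N$ of slots lies between $28P$ and $29P$. Property (i) holds for the set of all slots, and hence for every subset.

Join two slots by an edge if their distance is at most $r=25q\rho$. We find a large expander in this graph by the standard method of removing sparse separators (see, e.g., \cite{Kri19}). Let $\gamma=1/(2\log(8q))$. Start with a single \emph{piece} containing all slots, and call a piece \emph{large} if it has at least $N/(4q)$ slots. Suppose that a large piece $Y$ has a nonempty subset $A$, with $|A|\le|Y|/2$, that has fewer than $\gamma|A|$ neighbors in $Y\setminus A$. Then delete those neighbors, and split what remains of $Y$ into $A$ and the rest. Repeat for as long as possible.

Each time a slot belongs to $A$, its piece is large and is then at least halved. This happens at most $\log(8q)$ times per slot, so at most $\gamma N\log(8q)=N/2$ slots are deleted. Slots in different pieces are more than $r$ apart.

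We claim that a large piece remains. Suppose not. For each piece $Y$, let $K_Y$ be the set of processors within distance $r/2$ of $Y$. These sets are disjoint, so at most $q$ of them have $k$ or more processors. The corresponding pieces contain fewer than $N/4$ slots, and we discard them. More than $N/4\ge7P$ slots are left.

Merge the remaining sets $K_Y$, two at a time, for as long as some union has fewer than $k$ processors. At most one of the resulting groups has fewer than $k/2$ processors, so there are at most $2q+1\le3q$ groups. Each remaining slot is at distance more than $r/2$ from the complement of its group. Summing (i) over the groups gives
\[7P\cdot r/2<3q\cdot29P\rho,\]
which is false for $r=25q\rho$. This proves the claim.

Let $X$ be a large piece, so that $n=|X|\ge N/(4q)\ge7k$. Given a Lipschitz $f$, let $M_f$ be a median of $f$ on $X$, and let $A_i=\{x\in X:f(x)>M_f+ir\}$. Then $|A_0|\le n/2$, and $A_i$ contains both $A_{i+1}$ and its neighbors in $X$. Since $X$ cannot be split, $|A_i|\ge(1+\gamma)|A_{i+1}|$. (If $r=0$, this forces $A_0=\emptyset$.) Therefore
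\[\sum_{x\in X}\max\{f(x)-M_f,0\}\le r\sum_{i\ge0}|A_i|\le rn/\gamma.\]
The same bound holds below the median. So (ii) holds with $\Lambda=2rn/\gamma=O(q^2P\rho)$.
\end{proof}

Set $R=7\cdot29P\rho/n$. Averaging in (i) gives the following fact:
\begin{equation}
\text{if $|K|<k$, then among any $n/7$ or more slots, one is within distance $R$ of $V\setminus K$.}
\label{eq:near}
\end{equation}
Call a set of at most $k$ processors \emph{anchored} if its members are assigned distinct slots of $X$, their \emph{anchors}, each within distance $R$ of its processor. By (ii), an anchored set $W$ satisfies
\begin{equation}
\sum_{u\in W}|f(u)-M_f|\le\Lambda+kR=O(q^2P\rho)
\label{eq:anchored}
\end{equation}
for every Lipschitz $f$. Since $n-k\ge n/7$, we can apply \eqref{eq:near} repeatedly to the unused slots and obtain an anchored set $U$ of exactly $k$ processors. We fix $U$ once and for all. Its anchors serve only to establish \eqref{eq:anchored}, and remain available to the scheduler.

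\subsection{The Scheduler and Its Analysis}

As in work stealing, a processor may own a \emph{deque} of ready nodes. It works on the deque by executing the bottom node and appending the newly enabled nodes at the bottom. If a deque starts as a single node, then by induction:
\begin{equation}
\text{levels strictly increase from top to bottom, except that the last two may be equal.}
\label{eq:deque}
\end{equation}
Removing nodes from the top preserves this property.

The scheduler maintains an anchored set of at most $k$ \emph{workers}, each with a nonempty deque. A worker whose deque becomes empty stops being a worker and releases its anchor. The ready nodes that are not in deques form the \emph{pool}. They occupy distinct slots, none of which is the anchor of a worker. Initially there are no workers, and the pool contains the source. Until the computation ends, the scheduler performs the first of the following actions that applies.

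\begin{enumerate}
\item \textbf{Work.} If there are $k$ workers, then each works on its deque for one step.
\item \textbf{Recruit.} If the pool has at least $n/7$ nodes, then by \eqref{eq:near} one of them is within distance $R$ of a processor that is not a worker. Move the node there. That processor becomes a worker, with the node as its deque and the vacated slot as its anchor.
\item \textbf{Refill.} Let $\ell$ be the smallest level of a ready node. Remove all nodes of level $\ell$ from the pool and the deques, spread them as evenly as possible over $U$, and execute them. Then move the nodes that they enable to free slots, where these join the pool. For each of the two moves, use a matching of least total length.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We first check that a refill has enough slots. It begins with fewer than $n/7$ nodes in the pool, and by \eqref{eq:deque} it takes at most $2k\le2n/7$ nodes from the deques. The new pool thus has at most $6n/7$ nodes, while at most $k\le n/7$ slots are anchors of workers.

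Each refill increases the smallest level of a ready node, so there are at most $T_\infty$ refills. Recruiting takes no steps. Every step executes exactly $k$ nodes, except possibly the last step of each refill. Hence $T\le T_1/k+T_\infty$.

At most $1+nT_\infty$ nodes ever enter the pool, and each is used in at most one recruitment. Recruiting therefore causes traffic $O(nRT_\infty)=O(P\rho T_\infty)$.

Finally, consider either move of a refill, and let $Y$ and $Z$ be its multisets of origins and destinations. Each of them uses a slot at most once, a worker at most twice, and a member of $U$ at most $2\lceil3n/(7k)\rceil=O(q)$ times. Since $|Y|=|Z|$, the cost \eqref{eq:KR} is at most
\[\max_f\Big(\sum_{y\in Y}|f(y)-M_f|+\sum_{z\in Z}|f(z)-M_f|\Big)=O(q^3P\rho),\]
by Lemma \ref{lem:slots}(ii) and \eqref{eq:anchored}. Summing over the refills completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
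The upper bound is Theorem \ref{thm:upper}. For large $C$, the condition $h\ge C\log(PB)$ implies both $h\ge30\log k$ and $2^{h/6}/(2k^2)>Bh$. Outcome (b) of Theorem \ref{thm:lower} then contradicts the assumed running time, so outcome (a) holds.
\end{proof}

\section{Analyzing Work Stealing on an Arbitrary Machine}\label{sec:steal}

This section proves the following theorem.

\STEAL*

\subsection{No Scheduler Avoids the Diameter}

\begin{proof}[Proof of Theorem \ref{thm:steal}(a)]
Let $v$ and $v'$ be at distance $D$. Every $u$ has $d(u,v)+d(u,v')\ge D$. So for any $\nu$, one of the sets $K=V\setminus\{v\}$ and $K=V\setminus\{v'\}$ gives a value of at least $D/2$ in \eqref{eq:rho}. Thus $\rho_P\ge D/2$.

Regard a travelling node as remaining at its origin until it arrives, and apply Theorem \ref{thm:lower} with $k=P$. In the timed model, $PT$ is at least $T_1$ plus the traffic. Outcome (a) therefore gives $T\ge T_1/P+Dh/192$. For outcome (b), note that
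\begin{equation}
2^{h/6}=2^{h/12}\cdot2^{h/12}\ge(PD)^2\cdot h/12.
\label{eq:exp}
\end{equation}
Hence $T\ge T_1/P+2^{h/6}/(2P^2)\ge T_1/P+Dh/24$.
\end{proof}

\subsection{Defining Work Stealing with Distances}

A processor with a nonempty deque works on it. A processor with no work and no pending request spends one step issuing a request to a uniformly random victim in $V$. If the victim is at distance $d$, the request travels for $d$ steps and then joins the victim's queue. In each step, one request from each nonempty queue is served, and the adversary chooses which. The other requests in the queue \emph{wait}.

A served request takes the top node of the victim's deque, if there is one. As in \cite{BL99}, this does not interrupt the victim. The reply travels for $d$ steps. If it carries a node, the thief executes that node in the next step and puts the enabled nodes in its deque. A request thus occupies its thief for at most $2D+2$ steps, in addition to the time it spends waiting.

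\subsection{An Analysis Using Multiplicative Azuma's Inequality}

We bound the waiting time with the following inequality.

\begin{lemma}[Kuszmaul and Qi \cite{KQ21}]
Let $X_1,\ldots,X_M\in[0,c]$ be random variables with $\E[X_i\mid X_1,\ldots,X_{i-1}]\le a_i$ for constants $a_i$, and let $\mu=\sum_ia_i$. For every $\delta>0$,
\[\Pr\Big[\sum_iX_i\ge(1+\delta)\mu\Big]\le\exp\left(-\frac{\delta^2\mu}{(2+\delta)c}\right).\]
\label{lem:azuma}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:steal}(b)]
Divide the execution into phases. The first part of a phase ends with the step in which its $P$th request is issued. The second part consists of the next $2D+2$ steps.

\medskip\noindent\textbf{The number of phases.}
Give a node of level $\ell$ the weight $4^{-\ell}$, and let $\Phi$ be the total weight of the ready nodes, including those in transit. Initially $\Phi=1$, and $\Phi\ge4^{-h}$ until the computation ends. Executing a node decreases $\Phi$ by at least half of that node's weight.

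Condition on the history before a phase, and draw the victims of its first $P$ requests in advance. Every node that is in transit at the start is executed during the phase. So is the initial top node of every deque whose owner is among these victims. Indeed, if that node is still present when the request arrives, then it is taken by whichever request is served next, and the second part is long enough for it to be delivered and executed. (If the computation ends during the phase, then all nodes are executed.)

Each processor is among the victims with probability at least $1-1/e>1/2$. By \eqref{eq:deque}, a top node carries at least half the weight of its deque. So the expected value of $\Phi$ after the phase is at most $7/8$ of its value before. Let
\[L=\big\lceil8\big(h\ln4+\ln(2/\eps)\big)\big\rceil.\]
By Markov's inequality, the computation outlasts $L$ phases with probability at most $4^h(7/8)^L\le\eps/2$.

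\medskip\noindent\textbf{Travel.}
At most $3P$ requests are pending at some point in the first part of a phase: at most $P$ old ones and fewer than $2P$ new ones. Apart from waiting, they use at most $3P(2D+2)$ processor-steps. The second part has only $P(2D+2)$ processor-steps in all. So in the first $L$ phases, at most $M=16PDL$ processor-steps are spent on anything other than executing and waiting. In particular, at most $M$ requests are issued.

\medskip\noindent\textbf{Waiting.}
Number the requests in the order in which they are issued, breaking ties by processor. For $i\le M$, let $X_i$ be the number of earlier requests that have the same victim as request $i$ and are still unserved when it is issued. Set $X_i=0$ if there is no request $i$. Fewer than $P$ earlier requests are unserved, and the new victim is uniform. Hence $X_i\in[0,P]$ and $\E[X_i\mid X_1,\ldots,X_{i-1}]\le1$.

Whenever a request waits for a step, another request to the same victim is served. Charge the step to this pair. Each pair is charged at most once. Moreover, the pair is counted in $X_i$ for its later member $i$, even if that member overtook the other on the way. The waiting time in the first $L$ phases is therefore at most $\sum_{i\le M}X_i$. Lemma \ref{lem:azuma} with $\delta=2$ gives
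\[\Pr\Big[\sum_{i\le M}X_i\ge3M\Big]\le e^{-M/P}\le\eps/2.\]

With probability at least $1-\eps$, we conclude that $PT\le T_1+4M$, that is, $T\le T_1/P+64DL$.
\end{proof}

\section{Varying the Assumptions}\label{sec:ext}

\subsection{Why Overlapping Communication Does Not Suffice}

Theorem \ref{thm:steal}(a) charges processors for moving nodes. One might hope to hide this cost by moving nodes in the background. Limited bandwidth is enough to prevent this.

\begin{theorem}
Suppose that $V$ is split into two equal halves, and that moves are instantaneous and free, except that at most $b$ nodes may pass between the halves before each step, where $1\le b\le P/8$. For every integer $h\ge30\log P$, an adaptive adversary can force
\[T\ge T_1/P+Ph/(192\,b)\]
on a binary tree of span at most $h$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:pile} with $w=P/4$ and $H=\lfloor(h-1)/5\rfloor\ge h/6$. In outcome (ii), we have $T-T_1/P>2^H/P\ge Ph/12$, by the calculation in \eqref{eq:exp} with $D=1$.

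In outcome (i), let $K$ be a half that holds at least as many ready nodes as the other. Their number $m$ satisfies $PH/8\le m\le4^H$. From now on, a node gets two children if it is executed in $K$ and has level less than $5H$. Otherwise it is a leaf.

If each of the $m$ families sends a node out of $K$, then this takes at least $m/b$ steps. If not, then some family has at least $8^H$ nodes, which take at least $8^H/P\ge m$ steps. Either way, the computation lasts for at least $t=\lceil m/b\rceil$ more steps.

During these $t$ steps, the other half creates no nodes, so it executes at most $m+bt\le2bt\le Pt/4$ nodes. It therefore wastes at least $Pt/4$ processor-steps. Hence $T-T_1/P\ge t/4\ge PH/(32b)\ge Ph/(192b)$.
\end{proof}

For example, on a large torus of even side length whose links carry one node per step, the overhead is $\Omega(\sqrt P\,h)$ even if routing takes no processor time.

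\subsection{Why a Fixed Computation Does Not Suffice}

For deterministic schedulers, all of our lower bounds are witnessed by fixed trees. For randomized schedulers, the second stage of the adversary needs to see where the nodes are. The next result shows that this need is real. Let $\bar D$ be the average distance between two distinct processors.

\begin{theorem}
On every machine, there is a randomized scheduler that always finishes within $T_1/P+T_\infty$ steps, and whose expected traffic on every fixed computation is $O(PT_\infty\bar D)$.
\label{thm:fixed}
\end{theorem}

\begin{proof}
Consider a virtual machine in which all distinct processors are at distance $1$. On it, the scheduler of Theorem \ref{thm:upper} with $k=P$ makes $O(PT_\infty)$ moves. Simulate this scheduler, mapping virtual processors to real ones by a uniformly random bijection. On a fixed computation, the virtual schedule does not depend on the bijection, so each move has expected length $\bar D$.
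\end{proof}

Now take a machine with $P-1$ processors at distance $0$ from one another, and one remote processor at distance $1$ from the rest. Here $\bar D=2/P$, so Theorem \ref{thm:fixed} gives expected traffic $O(h)$ on any fixed computation of span at most $h$. But $\rho_P\ge1/2$. By Corollary \ref{cor:main}, every deterministic scheduler with the same running time has worst-case traffic $\Omega(Ph)$ once $h\ge C\log P$. On this machine, randomization saves a factor of $\Omega(P)$, and an adaptive adversary takes all of that saving away.

\begin{thebibliography}{99}

\bibitem{ABP01} N.~S. Arora, R.~D. Blumofe, and C.~G. Plaxton. Thread scheduling for multiprogrammed multiprocessors. \emph{Theory of Computing Systems}, 34(2), 2001.

\bibitem{BL99} R.~D. Blumofe and C.~E. Leiserson. Scheduling multithreaded computations by work stealing. \emph{Journal of the ACM}, 46(5):720--748, 1999.

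\bibitem{GKTW21} N.~Gast, M.~Khatiri, D.~Trystram, and F.~Wagner. Analysis of work stealing with latency. \emph{Journal of Parallel and Distributed Computing}, 153, 2021.

\bibitem{KP94} C.~Kaklamanis and G.~Persiano. Branch-and-bound and backtrack search on mesh-connected arrays of processors. \emph{Mathematical Systems Theory}, 27, 1994.

\bibitem{KZ93} R.~M. Karp and Y.~Zhang. Randomized parallel algorithms for backtrack search and branch-and-bound computation. \emph{Journal of the ACM}, 40(3), 1993.

\bibitem{Kri19} M.~Krivelevich. Expanders -- how to find them, and what to find in them. In \emph{Surveys in Combinatorics 2019}. Cambridge University Press, 2019.

\bibitem{KQ21} W.~Kuszmaul and Q.~Qi. The multiplicative version of Azuma's inequality, with an application to contention analysis. arXiv preprint, February 2021.

\bibitem{LNRS92} F.~T. Leighton, M.~J. Newman, A.~G. Ranade, and E.~J. Schwabe. Dynamic tree embeddings in butterflies and hypercubes. \emph{SIAM Journal on Computing}, 21(4), 1992.

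\bibitem{McD89} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics 1989}. Cambridge University Press, 1989.

\bibitem{MIY11} S.-J. Min, C.~Iancu, and K.~Yelick. Hierarchical work stealing on manycore clusters. In \emph{PGAS}, 2011.

\bibitem{QW10} J.-N. Quintin and F.~Wagner. Hierarchical work-stealing. In \emph{Euro-Par}, 2010.

\bibitem{Ran91} A.~G. Ranade. Optimal speedup for backtrack search on a butterfly network. In \emph{SPAA}, 1991.

\bibitem{RCP26} M.~Reitz, D.~Chenet, and J.~Posner. Work stealing for the 2D-mesh topology of satellite constellations in low earth orbit. arXiv:2606.13329, 2026.

\bibitem{SLS16} W.~Suksompong, C.~E. Leiserson, and T.~B. Schardl. On the efficiency of localized work stealing. \emph{Information Processing Letters}, 116(2), 2016. arXiv:1804.04773.

\bibitem{Vil03} C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

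\bibitem{WK91} I-C. Wu and H.~T. Kung. Communication complexity for parallel divide-and-conquer. In \emph{FOCS}, 1991.

\end{thebibliography}

\appendix

\section{Computing $\rho_k$ for Standard Machines}\label{sec:values}

Let $s=P-k+1\le P/2$. Taking complements in \eqref{eq:rho} gives
\[\rho_k=\min_\nu\max_{|S|\ge s}\E_{u\sim\nu}[d(u,S)].\]
Clearly $\rho_k\le D$, and Section \ref{sec:steal} showed that $\rho_P\ge D/2$. The inner maximum is convex in $\nu$ and invariant under isometries. So if the isometries act transitively on $V$, then the uniform distribution is optimal. This applies to the first three machines below.

\paragraph{Two sockets.}
Any nonempty $S$ is at distance $0$ from at least half of the processors. A single socket is at distance $1$ from the other half. Hence $\rho_k=1/2$.

\paragraph{The torus.}
A band of $\lceil\sqrt P/2\rceil$ consecutive rows has at least $s$ processors, and the average distance to it is $\Omega(\sqrt P)$. The diameter is $O(\sqrt P)$.

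\paragraph{The hypercube.}
Let $P=2^n$, and let $\mu$ be the average distance to a set $S$ with $|S|\ge s$. Changing one coordinate of $u$ changes $d(u,S)$ by at most $1$, so the bounded differences inequality \cite{McD89} gives
\[s/P\le\Pr[d(u,S)=0]\le e^{-2\mu^2/n}.\]
Thus $\mu=O(\sqrt{n\log(P/s)})$.

For the lower bound, let $g=\lfloor\log(P/s)\rfloor$, and choose $g$ disjoint blocks of $\lfloor n/g\rfloor$ coordinates. Let $S$ consist of the strings in which at most half of each block is ones. Then $|S|\ge P/2^g\ge s$. In a random string, the expected excess of ones in a block (counted as zero if negative) is $\Omega(\sqrt{n/g})$. The average distance to $S$ is therefore $\Omega(\sqrt{ng})$.

\paragraph{Constant-degree expanders.}
Let the degree be $\Delta$, and let $t=\lfloor\log_{\Delta+1}(P/(2s))\rfloor$. A ball of radius $t$ has at most $P/(2s)$ processors, so a uniformly random set of size $s$ misses it with probability at least $1/2$. For any $\nu$, some such set $S$ therefore has $\E_{u\sim\nu}[d(u,S)]\ge(t+1)/2=\Omega(\log(P/s))$.

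Conversely, by expansion, more than half of the processors are within distance $O(\log(P/s))$ of any set of size at least $s$. Beyond that radius, the number of processors not yet reached falls geometrically. The uniform distribution thus gives $\rho_k=O(\log(P/s))$.

\end{document}
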